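# Sparse Blind Deconvolution at Near-Optimal Sample Complexity via a Guard Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse blind deconvolution asks for an $s_h$-sparse kernel and a signal that is $s_x$-sparse in a known dictionary, given their convolution. There are about $s_h+s_x$ unknowns. Yet when neither vector has dominant entries, the known efficient algorithms need a signal length $M\gtrsim s_hs_x$. We show that for random kernels this gap disappears once the convolution does not wrap around. The guard interval that prevents wrap-around may be a vanishing fraction of the block.

In fact no dictionary is needed. A random kernel with up to $M/\operatorname{polylog}M$ nonzero entries and an unknown dense signal with independent entries can both be recovered in polynomial time from one linear convolution. An initialization that grows outward from the start of the recording finds the exact support in $O(M\log M)$ operations. A damped least-squares iteration then converges linearly and is stable under small noise. For a Gaussian dictionary with $N$ columns, this gives efficient recovery when $M\gtrsim s_h\operatorname{polylog}M+s_x\log(\mathrm eN/s_x)$. Random demodulators are covered as well.

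## 1 Introduction

### 1.1 Motivation

A waveform $g$ that crosses a multipath channel is recorded as a sum of delayed copies of itself:

$$f=h*g+e. \tag{1}$$

The nonzero entries of the kernel $h$, called *taps*, represent the paths, and $e$ is noise. Blind deconvolution seeks both $h$ and $g$ from $f$.

Chen, Lan and Zhao [4] study the circular version of (1). There $h$ is $s_h$-sparse and $g=\mathbf Cx$, with $\mathbf C\in\mathbb C^{M\times N}$ Gaussian and $x$ $s_x$-sparse. They analyze a thresholded Wirtinger flow under the condition $M\gtrsim s_h+s_x$, up to logarithms. That analysis starts from the exact supports, and finding them costs $M\gtrsim s_hs_x$. They ask for a complete guarantee at near-optimal sample complexity, and for an extension to structured dictionaries such as random demodulators.

Circular convolution is convenient, but it omits a feature of a physical recording: the recording has a beginning. At first only one path has arrived, then a few, and only later all of them. We use this onset to answer both questions for linear convolution with a random kernel.

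### 1.2 Related Work

**Subspace priors.** When both factors lie in known subspaces and one subspace is random, near-optimal guarantees are available for convex lifting [3] and for nonconvex methods [13, 14, 16]. These results require the support of the kernel to be known.

**Sparsity priors.** Hierarchical thresholding succeeds with about $s_hs_x$ samples [6], the same order as [4]. Guarantees near $s_h+s_x$ have required more information. Lee, Li, Junge and Bresler [12] assume a dominant entry in each factor and use a projection that they implement heuristically. Aghasi et al. [1] assume known signs. Ahmed and Demanet [2] observe several inputs from known subspaces. Sparsity alone does not make every pair identifiable [5], so some genericity is necessary.

**Other variants.** Short-and-sparse deconvolution also has one sparse and one dense factor, but the dense factor has length $k$ and the sparse one is polynomially longer. For a generic dense factor, exact recovery is proved in [11] at density about $k^{-3/4}$, and approximate recovery in [22] at density about $k^{-2/3}$. Here the dense factor is at least as long as the sparse one, and the density can be $1/\operatorname{polylog}M$. Guard intervals are known to permit blind identification from several blocks [15], whereas we observe one block.

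Working inward from a boundary is an old idea in phase retrieval [8] and the turnpike problem [19]. Growing a solution from an easy seed is the mechanism behind spatial coupling [10], where the seed is built into the sensing matrix. Our local analysis borrows analytic cutoff functions from the theory of Hardy spaces [9].

### 1.3 Our Contributions

- **Exact Support Recovery at Nearly Linear Sparsity:** We find the support of a random kernel with up to $M/\operatorname{polylog}M$ taps from $f$ alone, in $O(M\log M)$ operations (Theorem 1).
- **Recovery without a Dictionary:** We recover $h$ and $g$ to any accuracy in polynomial time, although $g$ is confined to no subspace (Theorem 2).
- **Stability under Noise:** The kernel error is proportional to the noise level (Theorem 3).
- **Near-Optimal Sample Complexity:** For Gaussian dictionaries, the product $s_hs_x$ is replaced by the sum $s_h+s_x$, up to logarithms. Random demodulators are also covered (Corollary 4).

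## 2 Technical Overview

The method has two stages.

The first stage begins with the samples that precede the second path. They form a clean copy of the start of $g$, and correlating this copy with $f$ reveals the early taps. From then on we alternate two correlations. The known taps give a rough estimate of a later piece of $g$, and that piece gives the taps in a range sixteen times longer.

The estimate of $g$ is never accurate, because interference from the other paths is at least as strong as the signal. It is still good enough to separate taps from zeros, and thresholding prevents errors from building up. Each estimate depends only on earlier entries of $h$ and $g$, so later entries supply fresh randomness for the analysis.

The second stage needs a local condition. A perturbation $\delta$ of the kernel must not be absorbed by a perturbation $\gamma$ of the signal. Formally, $g*\delta+h*\gamma=0$ forces $\hat\gamma=-\hat g\hat\delta/\hat h$. We show that this quotient has substantial energy at times outside $[0,M)$, where $\gamma$ must vanish.

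The difficulty is that $\hat h$ comes close to zero at many frequencies, and an ordinary frequency cutoff would destroy the time support of $\gamma$. We therefore cut off with outer functions. An outer function preserves the left edge of the support exactly, and its conjugate preserves the right edge.

**Notation.** Sequences are indexed by $\mathbb Z$. We write $x_I$ for $x$ with its entries outside $I$ set to zero, and $\mathbb C^I$ for the sequences supported in $I$. The inner product is $\langle x,y\rangle=\sum_k\bar x_ky_k$, with norm $\|x\|$. The Fourier transform is $\hat x(\theta)=\sum_kx_k\mathrm e^{\mathrm ik\theta}$. Integrals, $L^r$ norms and measures $|E|$ on the circle refer to normalized Lebesgue measure. The correlation

$$(x\star y)_l=\sum_v\bar x_vy_{v+l}$$

has transform $\overline{\hat x}\,\hat y$.

## 3 Sparse Blind Deconvolution with a Guard Interval

Let $h\in\mathbb C^{[0,K)}$ and $g\in\mathbb C^{[0,M)}$. We observe the $M+K-1$ samples of the linear convolution (1). Equivalently, we observe a circular convolution in which the signal ends with a guard interval of $K-1$ zeros.

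The algorithms are given $M$, $K$, the tap density $p=s_h/K$, and an integer $\Lambda\ge\max(2,\log M)$ that bounds the dynamic ranges in Section 4. Set

$$\eta=\Lambda^{-a},\qquad R=\Lambda^b,$$

where $b$ and then $a$ are chosen as sufficiently large absolute integer constants.

### 3.1 Onset Initialization

Let $\tau=\eta^{-4}$ and $t_0=\lceil 1/(p\eta^2)\rceil$. Define $\mathcal T(\xi)=\xi$ if $|\xi|\ge1/(2\Lambda)$, and $\mathcal T(\xi)=0$ otherwise.

**Algorithm 1: Onset Initialization**

1. Set $z=f_{[0,\tau)}$ and $y=z\star f$. Put $\tilde h_0=1$, put $\tilde h_l=0$ for $0<l<2\tau$, and put $\tilde h_l=\mathcal T(y_l/y_0)$ for $2\tau\le l<48t_0$.
2. For $t=t_0,16t_0,16^2t_0,\dots$, while $48t<K$:
   - Set $w=\tilde h_{[0,3t)}$, $z=(w\star f)_{[8t,12t)}$ and $y=z\star f$.
   - Let $j$ be the first index in $[32t,48t)$ with $\tilde h_j\ne0$.
   - Put $\tilde h_l=\mathcal T(\tilde h_jy_l/y_j)$ for $48t\le l<768t$.
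3. Output $\tilde h$, with its entries outside $[0,K)$ set to zero.

Any entry whose formula is undefined is set to zero. The tap $j$ puts the new entries on the same scale as the old ones.

### 3.2 Damped Least-Squares Refinement

Let $F=f/\sqrt{s_hM}$. For a kernel estimate $h'$, define a signal estimate $\mathcal D(h')$ as follows. Evaluate $\hat F/\hat h'$ at the $2M$ points $\pi j/M$, using zero where the denominator vanishes. Project each value onto the disc of radius $R$. Invert the discrete Fourier transform and keep the entries in $[0,M)$.

**Algorithm 2: Damped Least-Squares Refinement**

1. Set $h^{(0)}=\tilde h/\|\tilde h\|$ and $g^{(0)}=\mathcal D(h^{(0)})$.
2. For $k=0,1,2,\dots$, let $\mu_k=4^{-k}\eta$ and choose $(\Delta,\gamma)$ to minimize
$$\|F-h^{(k)}*\gamma-g^{(0)}*\Delta\|^2+\mu_k^2\|\gamma\|^2 \tag{2}$$
over $\gamma\in\mathbb C^{[0,M)}$ and $\Delta\in\mathbb C^{\operatorname{supp}\tilde h}$ with $\Delta\perp h^{(0)}$. Set $h^{(k+1)}=h^{(k)}+\Delta$ and $g^{(k+1)}=\mathcal D(h^{(k+1)})$.

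Each iteration is a linear least-squares problem and costs $O(M^3)$ operations.

## 4 Main Results

**Assumption 1.** *The kernel length satisfies $M/\Lambda\le K\le M$. The support $S$ of $h$ contains $0$, and contains each $l\in[1,K)$ independently with probability $p$. For $l\in S$, the magnitude $|h_l|$ equals an arbitrary fixed number $\rho_l\in[1,\Lambda]$. The phases are uniform and independent of each other and of $S$.*

The condition $0\in S$ starts the clock at the first arrival. The bounds on $\rho_l$ play the role of the minimum-amplitude assumption in [4]. All taps may have the same magnitude. When $K\approx M/\Lambda$, the guard interval occupies about a $1/\Lambda$ fraction of the block.

**Assumption 2.** *The entries of $g$ are centered, are independent of each other and of $h$, and satisfy $\mathbb E\exp(|g_v|^2/\Lambda^2)\le2$. The variances of any $\Lambda$ consecutive entries in $[0,M)$ sum to at least $1$.*

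The distributions of these entries may differ and need not be known.

**Assumption 3.** *The sparsity satisfies $\Lambda^a\le s_h\le K/\Lambda^{5a}$. The noise is independent of $(h,g)$ and satisfies $\max_j|e_j|\le\sigma\le\Lambda^{-a}$.*

With $\Lambda=\lceil\log M\rceil$, the permitted range is $\operatorname{polylog}M\le s_h\le M/\operatorname{polylog}M$. Below this range, $s_hs_x$ and $s_h+s_x$ already agree up to logarithms.

**Theorem 1.** *Under Assumptions 1–3, with probability $1-O(1/\Lambda)$, Algorithm 1 returns $\tilde h$ with*

$$\operatorname{supp}\tilde h=S,\qquad \max_l|h_0\tilde h_l-h_l|\le\sqrt\eta/10 .$$

*It uses $O(M\log M)$ arithmetic operations.*

The factors can be determined only up to reciprocal scalings. We measure errors against the representative

$$h^\natural=\alpha h,\qquad g^\natural=\frac{g}{\alpha\sqrt{s_hM}},\qquad \alpha=\frac1{\langle h^{(0)},h\rangle}.$$

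### 4.1 Noiseless Case

**Theorem 2.** *Suppose Assumptions 1–3 hold and $e=0$. With probability $1-O(1/\Lambda)$, the iterates of Algorithm 2 satisfy, for all $k\ge0$,*

$$\|h^{(k)}-h^\natural\|\le2^{-k}\|h^\natural\|,\qquad \|g^{(k)}-g^\natural\|\le2^{-k/3}\|g^\natural\|. \tag{3}$$

For $K\approx M/\Lambda$, the theorem recovers about $M+s_h$ unknowns from $(1+o(1))M$ samples. The guard interval is essential for a statement with no dictionary. Under full wrap-around, every kernel with nonvanishing discrete Fourier transform explains the data exactly.

### 4.2 Noisy Case

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\sigma>0$. With probability $1-O(1/\Lambda)$, the bounds (3) hold for every $k\ge0$ with $2^{-k}\ge\Lambda^a\sigma/\sqrt{s_h}$. At the last such $k$, the relative error of the kernel is at most $2\Lambda^a\sigma/\sqrt{s_h}$. The relative error of the signal is at most the cube root of this quantity.*

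### 4.3 Gaussian and Structured Dictionaries

Suppose now that $g=\mathbf Cx$ for a known $\mathbf C\in\mathbb C^{M\times N}$ and a fixed $s_x$-sparse unit vector $x$. For $k\ge3$, let $x^{(k)}$ minimize $\|x'\|_1$ subject to

$$\|\mathbf Cx'-g^{(k)}\|\le2^{1-k/3}\|g^{(k)}\|.$$

**Corollary 4.** *Suppose Assumptions 1 and 3 hold, $\mathbf C$ is independent of $h$ and $e$, and one of the following is true.*

1. *The entries of $\mathbf C$ are independent $\mathcal{CN}(0,1)$ variables, and $M\ge Cs_x\log(\mathrm eN/s_x)$ for a large absolute constant $C$.*
2. *$\mathbf C=\operatorname{diag}(\xi)\Psi$, where $\xi$ has independent random signs. The fixed matrix $\Psi/\sqrt M$ has restricted isometry constant at most $1/2$ at order $2s_x$. The vector $\Psi x$ has entries of modulus at most $\Lambda/2$, and energy at least $1$ on any $\Lambda$ consecutive entries.*

*Then, with probability $1-O(1/\Lambda)$, the vector $x^{(k)}$ approximates $x/(\alpha\sqrt{s_hM})$ with relative error $O(2^{-k/3})$ for every $k\ge3$ covered by Theorem 2 or 3.*

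In the Gaussian case, with $\Lambda=\lceil\log M\rceil$, it suffices that

$$M\gtrsim s_h\operatorname{polylog}M+s_x\log(\mathrm eN/s_x).$$

This matches the number of unknowns up to logarithms. For $s_h=s_x$, it raises the recoverable sparsity from about $\sqrt M$ to $M/\operatorname{polylog}M$.

## 5 Conclusions and Discussions

For random sparse kernels, preventing wrap-around makes blind deconvolution efficiently solvable at near-optimal sample complexity. The same hypothesis removes the need for a dictionary.

The results have limits. They do not settle the fully wrapped model of [4], which has no onset. They concern random kernels, whereas [4, 6] allow deterministic ones. The noise in each sample must be weaker than a single path, which is more restrictive than the noise condition in [4]. The exponent $a$ is large and unoptimized, and we make no claim about practical problem sizes. Constant tap density, arbitrarily small taps and two-dimensional kernels remain open for this method.

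## References

[1] A. Aghasi, A. Ahmed, P. Hand, and B. Joshi. A convex program for bilinear inversion of sparse vectors. *NeurIPS*, 2018.

[2] A. Ahmed and L. Demanet. Leveraging diversity and sparsity in blind deconvolution. *IEEE Trans. Inf. Theory*, 64(6), 2018.

[3] A. Ahmed, B. Recht, and J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory*, 60(3), 2014.

[4] M. Chen, H. Lan, and Z. Zhao. Sparse blind deconvolution via thresholded Wirtinger flow. *NeurIPS*, 2026.

[5] S. Choudhary and U. Mitra. Fundamental limits of blind deconvolution, parts I and II. arXiv:1411.3810 and arXiv:1503.03184.

[6] A. Flinth, I. Roth, and G. Wunder. Bisparse blind deconvolution through hierarchical sparse recovery. *Adv. Comput. Math.*, 51(6), 2025.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] M. H. Hayes and T. F. Quatieri. Recursive phase retrieval using boundary conditions. *J. Opt. Soc. Am.*, 73(11), 1983.

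[9] S. V. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.*, 13, 1999.

[10] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, 2, 2012.

[11] H.-W. Kuo, Y. Lau, Y. Zhang, and J. Wright. Geometry and symmetry in short-and-sparse deconvolution. *ICML*, 2019.

[12] K. Lee, Y. Li, M. Junge, and Y. Bresler. Blind recovery of sparse signals from subsampled convolution. *IEEE Trans. Inf. Theory*, 63(2), 2017.

[13] X. Li, S. Ling, T. Strohmer, and K. Wei. Rapid, robust, and reliable blind deconvolution via nonconvex optimization. *Appl. Comput. Harmon. Anal.*, 47(3), 2019.

[14] C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 20, 2020.

[15] J. H. Manton and W. D. Neumann. Totally blind channel identification by exploiting guard intervals. *Systems Control Lett.*, 48, 2003.

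[16] S. Pinilla and K. Egiazarian. Blind deconvolution via invex optimization. arXiv:2612.49735.

[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[18] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[19] S. Skiena, W. Smith, and P. Lemke. Reconstructing sets from interpoint distances. *Symposium on Computational Geometry*, 1990.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] Y. Zhang, H.-W. Kuo, and J. Wright. Structured local minima in sparse blind deconvolution. *NeurIPS*, 2018.

## A Proof of Theorem 1

**Conventions for all proofs.** We write $X\preceq Y$, or $Y\succeq X$, if $X\le\Lambda^CY$ for an absolute constant $C$ that *does not depend on $a$*. Since $a$ is chosen last, any fixed positive power of $\eta$ can absorb such a factor. Assumption 3 gives

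$$p\le\eta^5,\qquad s_h\ge1/\eta,\qquad K\ge\eta^{-6},\qquad\sigma\le\eta .$$

An event holds *with high probability* if it fails with probability at most $M^{O(1)}\exp(-\Lambda^2)$, which is $O(1/\Lambda)$. We condition on $e$ throughout. The tail bounds (T1)–(T3) and the regularity bounds (R1)–(R4) are stated in Lemmas 10 and 11.

We apply tail bounds conditionally, in terms of their random coefficient norms. Only afterwards do we bound those norms on the regularity event, so we never condition on that event when applying them.

Let $\mathcal F_t$ be the $\sigma$-field generated by $h_l$ and $g_l$ for $l<t$. Then $f_{[0,t)}$ is $\mathcal F_t$-measurable. For $z\in\mathbb C^{[0,t)}$, define its correlation with the signal and its largest correlation with a shift:

$$\beta=\langle z,g\rangle,\qquad\omega=\max_{d\ne0}\big|(z\star g_{[0,t)})_d\big|. \tag{4}$$

### A.1 The Two Correlation Steps

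**Lemma 5** (from signal to kernel). *Fix $t\ge1$, and let $z\in\mathbb C^{[0,t)}$ be $\mathcal F_t$-measurable. With high probability, for all $2t\le l<K$,*

$$|(z\star f)_l-\beta h_l|\preceq\omega+\|z\|\big(\sqrt{pl+1}+\sigma\sqrt t\big).$$

*Proof.* Write $g^-=g_{[0,t)}$ and $g^+=g-g^-$. Then

$$z\star f=(z\star g^-)*h+(z\star h)*g^++z\star e .$$

At index $l$, the first term is $\sum_{|d|<t}(z\star g^-)_dh_{l-d}$. Its summand with $d=0$ is $\beta h_l$. Every index $l-d$ exceeds $t$, so these entries of $h$ are independent of $\mathcal F_t$. By (T2) and (R1), the other summands total

$$\preceq\omega+\sqrt p\,\|z\star g^-\|\preceq\omega+\sqrt{pt}\,\|z\|.$$

The second term at index $l$ involves only $h_{[0,l)}$. Given $h$ and $\mathcal F_t$, it is a linear form in $g^+$. By (T1) and (R2), it is $\preceq\|z\star h_{[0,l)}\|\preceq\sqrt{pl+1}\,\|z\|$.

The third term is at most $\sigma\sqrt t\,\|z\|$. ∎

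**Lemma 6** (from kernel to signal). *Fix $t\ge t_0$ with $48t<K$. Let $w\in\mathbb C^{[0,3t)}$ be $\mathcal F_{4t}$-measurable, and let $z=(w\star f)_{[8t,12t)}$. Define $\beta$ and $\omega$ by (4) at time $16t$. With high probability, the following implication holds. If $\operatorname{supp}w\subset S$ and $|h_0w_l-h_l|\le1/2$ on $[0,3t)$, then*

$$\beta\ne0,\qquad\sqrt t\,\|z\|\preceq|\beta|,\qquad\omega\preceq\eta|\beta| .$$

*Proof.* Only entries below $16t$ matter, so restrict $h$ and $g$ to $[0,16t)$. Put $V=[8t,12t)$ and $q=w\star h$. Then

$$z=(q*g+w\star e)_V,\qquad\|q\|\preceq\sqrt{pt}\,\|w\|\le\sqrt t\,\|w\|,$$

where the bound on $q$ uses (R2).

Fix $|d|<16t$, and let $\xi_v=g_{v+d}$ for $v\in V$ and $\xi_v=0$ otherwise. Then $(z\star g)_d=\overline{\langle\xi,z\rangle}$, and $\|\hat\xi\|_\infty\preceq\sqrt t$ by (R1). Split $g=g^-+g^+$ with $g^-=g_{[0,4t)}$. There are three contributions to $\langle\xi,z\rangle$.

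*Early signal.* We have

$$\langle\xi,q*g^-\rangle=\sum_{v\in V}\ \sum_{0\le i<4t}\ \sum_{0\le k<3t}\bar\xi_v\,g_i\,\bar w_k\,h_{v-i+k}.$$

Every index $v-i+k$ exceeds $4t$. Given $g$ and $\mathcal F_{4t}$, this is therefore a linear form in independent centered entries of $h$. Its coefficient norm is at most $\|\hat\xi\|_\infty\|\widehat{g^-}\|_\infty\|w\|$. By (T1) and (R1), the form is $\preceq t\|w\|$.

*Late signal.* Condition on $h$ and $\mathcal F_{4t}$ in

$$\langle\xi,q*g^+\rangle=\sum_{v\in V}\sum_{i\ge4t}\bar g_{v+d}\,q_{v-i}\,g_i .$$

The terms with $v+d<4t$ give a linear form in $g^+$ with coefficient norm $\preceq\sqrt t\,\|q\|$, by (R1). The other terms give a quadratic form with Frobenius norm at most $2\sqrt t\,\|q\|$. Its mean is $\nu_dq_{-d}$, where

$$\nu_d=\sum_{v\in V,\ v+d\ge4t}\mathbb E|g_{v+d}|^2 .$$

By (T1) and (T3), the whole sum differs from $\nu_dq_{-d}$ by $\preceq t\|w\|$.

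*Noise.* From now on assume the hypotheses on $w$. By (R2), $\|w\|_1\preceq\sqrt{pt}\,\|w\|$. Hence $\|(w\star e)_V\|\preceq\sigma\sqrt t\sqrt{pt}\,\|w\|$, while $\|\xi\|\preceq\sqrt t$.

Put $W=t\sqrt{pt}\,\|w\|$, which is positive. Since $pt\ge\eta^{-2}$ and $\sigma\le\eta$, the three bounds give

$$|\langle\xi,z\rangle-\nu_dq_{-d}|\preceq\eta W. \tag{5}$$

Assumption 2 gives $\nu_d\preceq t\preceq\nu_0$. For $d\ne0$, Cauchy–Schwarz and (R3) give

$$|q_{-d}|\preceq\sqrt{p^2t+1}\,\|w\|\preceq\eta\sqrt{pt}\,\|w\| .$$

For $d=0$, note that $\|h_0w-h_{[0,3t)}\|\le\frac12\|h_{[0,3t)}\|$, because every tap has modulus at least $1$. With (R4), this gives

$$|q_0|=|\langle w,h\rangle|\ge\tfrac12\|w\|\,\|h_{[0,3t)}\|\ge\tfrac12\sqrt{pt}\,\|w\|.$$

Thus (5) yields $|\beta|\succeq W$ and $\omega\preceq\eta W$. Finally,

$$\|z\|\le\|q\|\,\|\hat g\|_\infty+\|(w\star e)_V\|\preceq W/\sqrt t .\qquad∎$$

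### A.2 Exact Support Recovery

By induction, $\tilde h_l$ depends only on samples of $f$ with index below $\max(l+\tau,5l/4)$. Since $\tau\le t_0$, the vector $w$ in round $t$ is $\mathcal F_{4t}$-measurable, and $z$ is $\mathcal F_{16t}$-measurable. This holds whether or not earlier rounds succeeded. We may therefore apply Lemmas 5 and 6 to every round and take a union bound.

**Base case.** With probability at least $1-2p\tau\ge1-2\eta$, there is no tap in $[1,2\tau)$. On this event, Step 1 uses $z=h_0g_{[0,\tau)}+e_{[0,\tau)}$.

By (T3), $\|g_{[0,\tau)}\|^2\succeq\tau$, and all autocorrelations of $g_{[0,\tau)}$ at nonzero lags are $\preceq\sqrt\tau$. Hence, at time $\tau$,

$$|\beta|\succeq\tau,\qquad\|z\|\preceq\sqrt\tau,\qquad\omega\preceq\eta\tau .$$

For $l<48t_0$ we have $pl+1\preceq\eta^2\tau$. Lemma 5 therefore gives

$$|y_l/\beta-h_l|\le\varepsilon:=\Lambda^C\eta \tag{6}$$

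for $2\tau\le l<\min(48t_0,K)$. The same bound holds for $l=0$, because $y_0=h_0\beta+\langle z,e\rangle$.

**Inductive step.** Suppose the entries computed before round $t$ have the correct support and satisfy $|h_0\tilde h_l-h_l|\le1/2$. Apply Lemma 6, and then Lemma 5 at time $16t$. This gives (6) for $32t\le l<\min(768t,K)$. The constant $C$ can be taken the same in all rounds, since the hypothesis of Lemma 6 contains no hidden constant.

By (R4), the index $j$ exists, and it is a tap. Write $h_0\tilde h_j=(1+\varepsilon')h_j$, where $|\varepsilon'|\le1$. Then

$$h_0\tilde h_j\frac{y_l}{y_j}=(1+\varepsilon')\,\frac{h_j}{y_j/\beta}\cdot\frac{y_l}{\beta}.$$

For $l\notin S$, this has modulus at most $4\varepsilon$. For $l\in S$, it equals $h_l$ up to relative error $|\varepsilon'|+8\varepsilon$. The same computation covers Step 1, with $j=0$ and $\varepsilon'=0$.

There are at most $\Lambda$ steps, so the relative error on taps never exceeds $8\Lambda\varepsilon$. The absolute error is at most $8\Lambda^2\varepsilon\le\sqrt\eta/10$. Since $|h_l/h_0|\ge1/\Lambda$ on $S$ and $4\varepsilon<1/(2\Lambda)$, thresholding keeps exactly the taps. This closes the induction.

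Round $t$ requires two correlations of length $O(t)$. Computing them by the fast Fourier transform and summing over the geometric sequence of values of $t$ gives $O(M\log M)$ operations. ∎

## B Proof of Theorem 2

Put $u=h/\|h\|$, $G=g/\sqrt M$ and $\lambda=\eta^{1/40}$. We work on the events of Lemmas 11–14. In particular, $\|\hat u\|_\infty\preceq1$ and $\|\hat G\|_\infty\preceq1$.

### B.1 Local Geometry

**Lemma 7.** *With probability $1-O(1/\Lambda)$, the inequality*

$$\lambda^2\|\delta\|\le\|G*\delta+u'*\gamma\|+\mu\|\gamma\|+|\langle u,\delta\rangle|$$

*holds simultaneously for all $0<\mu\le\eta$, all $u'\in\mathbb C^{[0,K)}$ with $\|u'-u\|\le\sqrt\mu$, all $\delta\in\mathbb C^S$ and all $\gamma\in\mathbb C^{[0,M)}$.*

*Proof.* Since $\|G*u\|\preceq1$, we may split off the component of $\delta$ along $u$. It then suffices to show, for unit vectors $\delta\in\mathbb C^S$ orthogonal to $u$, that

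$$\lambda^{3/2}\preceq\|r\|+\mu\|\gamma\|,\qquad r:=G*\delta+u'*\gamma. \tag{7}$$

We use the existence of outer functions [18, Theorem 17.16]. Let $\kappa$ be a function on the circle with $0<\kappa\le1$ almost everywhere and $\log\kappa$ integrable. Then there is a function $\phi$ with $|\phi|=\kappa$ almost everywhere, whose Fourier coefficients vanish at negative indices, and with $\int\phi=\exp\int\log\kappa$. Consequently,

$$\|\phi-1\|_2^2\le2-2\int\phi\le2\int\log(1/\kappa). \tag{8}$$

**Step 1: Two bounded substitutes for $1/\hat u$.** Take $\phi$ with modulus $\min(1,|\hat u|/\lambda)$, and set

$$\psi^-=\phi/\hat u,\qquad\psi^+=\bar\phi/\hat u .$$

Both have modulus $1/\max(|\hat u|,\lambda)$. Lemma 13 gives $\|1/\hat u\|_{3/2}\preceq1$. It also gives

$$\|\psi^\pm\|_2^2\le\lambda^{-1/\Lambda}\int|\hat u|^{-2+1/\Lambda}\preceq1,$$

because $\lambda^{-1/\Lambda}\le M^{1/\Lambda}\le\mathrm e$. By (8), $\|\phi-1\|_2^2\le2\lambda\|1/\hat u\|_1\preceq\lambda$. Since $|\phi-1|\le2$, Hölder's inequality yields

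$$\|\psi^--\psi^+\|_1\le2\|\phi-1\|_3\,\|1/\hat u\|_{3/2}\preceq\lambda^{1/3}. \tag{9}$$

Define sequences $q^\pm$, linear in $\delta$, by $\widehat{q^\pm}=\psi^\pm\hat\delta$. Lemma 12 gives $\|q^\pm\|^2\preceq1+p/\lambda^2\preceq1$.

**Step 2: Energy at long lags.** We claim that

$$\big\|q^-_{(-\infty,-\lambda M)}\big\|+\big\|q^+_{(\lambda M,\infty)}\big\|\succeq1. \tag{10}$$

Let $c=u\star\delta$. It is supported in $(-M,M)$ and satisfies $\|c\|\preceq1$. We have $\langle c,q^-\rangle=\int\phi|\hat\delta|^2$, so Lemma 12 gives

$$|\langle c,q^-\rangle-1|\preceq\sqrt\lambda .$$

Split $c=c^-+c^\circ+c^+$ according to whether the index $k$ satisfies $k<-\lambda M$, $|k|\le\lambda M$ or $k>\lambda M$. Since $c_0=\langle u,\delta\rangle=0$, Lemma 14 gives $\|c^\circ\|\preceq\sqrt\lambda$. Hence $|\langle c^\circ,q^-\rangle|\preceq\sqrt\lambda$.

The function $\widehat{c^+}$ is the convolution of $\hat c$ with the Dirichlet kernel $D$ of the interval $(\lambda M,M)$, and $\|D\|_1=O(\log M)$. Therefore

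$$|\widehat{c^+}(\theta)|\preceq\int|D(\theta')|\,|\hat\delta(\theta-\theta')|\,d\theta' .$$

Each translate of $\hat\delta$ is the transform of a unit vector in $\mathbb C^S$. Lemma 12 and (9) thus give

$$|\langle c^+,q^--q^+\rangle|\preceq\lambda^{1/3}+p/\lambda .$$

Together, these estimates show $|\langle c^-,q^-\rangle+\langle c^+,q^+\rangle|\ge1/2$. Cauchy–Schwarz now gives (10).

**Step 3: Energy outside the signal window.** Define the linear map

$$\mathcal L\delta=\Big((G*q^-)_{(-\infty,0)},\ (G*q^+)_{[M,\infty)}\Big).$$

Its operator norm on $\mathbb C^S$ is $\preceq1$. We claim that, with high probability,

$$\|\mathcal L\delta\|\succeq\sqrt\lambda\quad\text{for every unit }\delta\in\mathbb C^S\text{ with }\delta\perp u. \tag{11}$$

Steps 1 and 2 concern only $h$. Condition on $h$ and fix such a $\delta$. The set $E_0=\{|\hat\delta|>\lambda^{-2}\}$ has measure at most $\lambda^4$. Let $\tilde q^\pm$ have transform $\psi^\pm\hat\delta\,1_{E_0^c}$, which is bounded by $\lambda^{-3}$. By Lemma 12,

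$$\|q^\pm-\tilde q^\pm\|^2\preceq\lambda^{-2}(\lambda^4+p)\preceq\lambda^2 .$$

In particular, (10) also holds for $\tilde q^\pm$.

Let $Z$ be the pair defining $\mathcal L\delta$, with $\tilde q^\pm$ in place of $q^\pm$. Then $\|Z\|^2=g^{\mathsf H}Qg$ for an $M\times M$ matrix $Q$ with $\|Q\|\le2\lambda^{-6}/M$, and so $\|Q\|_F^2\le4\lambda^{-12}/M$. Its mean is

$$\frac1M\sum_{v=0}^{M-1}\mathbb E|g_v|^2\Big(\sum_{k<-v}|\tilde q^-_k|^2+\sum_{k\ge M-v}|\tilde q^+_k|^2\Big)\succeq\lambda .$$

For the last bound, keep the indices $v\le\lambda M$ in the first sum and $v\ge M-\lambda M$ in the second. Then use (10) and Assumption 2.

By (14), $\|Z\|^2$ is at least half its mean, except with probability $2\exp(-\Lambda^{-C}\lambda^{14}M)$. The unit sphere of $\mathbb C^S\cap u^\perp$ has a $\lambda$-net of size at most $(3/\lambda)^{2|S|}$. The logarithm of this size is $\preceq s_h\le\eta^5M$, so a union bound covers the net.

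On the event (R1), $\|\mathcal L\delta-Z\|\preceq\lambda$. Passing from the net to the sphere costs another $\preceq\lambda$. Both errors are absorbed by the lower bound $\|Z\|\succeq\sqrt\lambda$, which proves (11).

**Step 4: The signal perturbation cannot cancel this energy.** This step is deterministic. Let

$$E=\{|\hat u'-\hat u|>\mu^{1/4}|\hat u|\}\subset\{|\hat u|<\mu^{1/8}\}\cup\{|\hat u'-\hat u|>\mu^{3/8}\}.$$

Markov's inequality gives $|E|\preceq\mu^{1/8}$. Let $\chi$ be the outer function with modulus $\mu$ on $E$ and $1$ elsewhere. By (8),

$$\|\chi-1\|_2^2\le2|E|\log(1/\mu)\preceq\mu^{1/10}\le\lambda^4 .$$

Define $m=\chi\hat u/\hat u'$ off $E$, and $m=0$ on $E$. Then $|m|\le2$ and $\|m-1\|_2^2\preceq\lambda^4$. Substituting $\hat r=\hat G\hat\delta+\hat u'\hat\gamma$ verifies, separately on $E$ and off $E$, the identity

$$\psi^-\hat G\hat\delta+\chi\phi\hat\gamma=(1-m)\psi^-\hat G\hat\delta+m\psi^-\hat r+1_E\,\chi\phi\hat\gamma .$$

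The function $\chi\phi\hat\gamma$ has no Fourier coefficients at negative indices. Hence $\|(G*q^-)_{(-\infty,0)}\|$ is at most the $L^2$ norm of the right side. By Lemma 12, that norm is

$$\preceq\lambda^{-1}(\lambda^4+p)^{1/2}+\lambda^{-1}\|r\|+\mu\|\gamma\|.$$

Repeat the argument with $\bar\phi$ and $\bar\chi$ in place of $\phi$ and $\chi$. The function $\bar\chi\bar\phi\hat\gamma$ has no coefficients at indices $\ge M$, so the same bound holds for $\|(G*q^+)_{[M,\infty)}\|$. Combining both bounds with (11),

$$\sqrt\lambda\preceq\lambda+\lambda^{-1}\|r\|+\mu\|\gamma\|.$$

The first term on the right is absorbed by the left side, and (7) follows. ∎

### B.2 Error Contraction

Work also on the events of Theorem 1 and Lemma 7. The sine of the angle between $h^{(0)}$ and $h$ is at most $\sqrt\eta/10$. Since $\langle h^{(0)},h^\natural\rangle=1$, it follows that

$$\|h^{(0)}-h^\natural\|\le\sqrt\eta .$$

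Thus $h^\natural=\alpha_1u$ with $1\le|\alpha_1|\le2$. By (R2) and (R4), $g^\natural=\alpha_2G$ with $1\preceq|\alpha_2|\preceq1$. By (R1), $\|g^\natural\|\succeq1$, and we can fix $b$ so that $\|\widehat{g^\natural}\|_\infty\le R$. Write

$$F=h^\natural*g^\natural+e',\qquad e'=e/\sqrt{s_hM}.$$

**Lemma 8.** *If $h'\in\mathbb C^{[0,K)}$ and $\max(\|h'-h^\natural\|,\|e'\|)\le\epsilon\le1$, then*

$$\|\mathcal D(h')-g^\natural\|\preceq\epsilon^{1/3},\qquad\|\widehat{\mathcal D(h')}\|_\infty\preceq1 .$$

*Proof.* All sequences are supported in $[0,2M)$, so Parseval's identity holds on the grid. The function $\xi=|\hat h'-\widehat{h^\natural}|+|\hat e'|$ has mean square at most $4\epsilon^2$ there.

By Lemma 13 and Markov's inequality, the fraction of grid points with $|\widehat{h^\natural}|\le\sqrt\epsilon$ or $\xi\ge\sqrt\epsilon/2$ is $\preceq\epsilon^{3/4}$. At these points, the projected quotient differs from $\widehat{g^\natural}$ by at most $2R$.

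At all other points $|\hat h'|\ge\sqrt\epsilon/2$, so the quotient has error at most $2R\xi/\sqrt\epsilon$. Projection onto the disc cannot increase this error. The mean square error is therefore $\preceq\epsilon^{3/4}$, and truncation to $[0,M)$ cannot increase it.

The second claim holds because the Dirichlet kernel of $[0,M)$ has average modulus $O(\log M)$ on every translate of the grid. ∎

Set $\epsilon_k=2^{-k}\sqrt\eta$, so that $\mu_k=\epsilon_k^2$.

**Lemma 9.** *If $\|h^{(k)}-h^\natural\|\le\epsilon_k$ and $\|e'\|\le2\sqrt\eta\,\epsilon_k$, then $\|h^{(k+1)}-h^\natural\|\le\epsilon_{k+1}$.*

*Proof.* Lemma 8 gives $\|g^{(0)}-g^\natural\|\preceq\eta^{1/6}\le\lambda^6$. Applying Lemma 12 with $m=|\widehat{g^{(0)}}-\widehat{g^\natural}|^2$ yields

$$\|(g^{(0)}-g^\natural)*\delta\|\preceq\lambda^6\|\delta\|\qquad\text{for all }\delta\in\mathbb C^S. \tag{12}$$

Every iterate satisfies $\langle h^{(0)},h^{(k)}\rangle=1$. The pair $(h^\natural-h^{(k)},g^\natural)$ is therefore feasible in (2), and its residual is

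$$(g^\natural-g^{(0)})*(h^\natural-h^{(k)})+e' .$$

By (12) and $\mu_k\le\sqrt\eta\,\epsilon_k$, the square root of its objective value is $\preceq\lambda^6\epsilon_k$. The same bound holds for the minimizer $(\Delta,\gamma)$.

Put $\delta=h^{(k+1)}-h^\natural$ and $\gamma'=\gamma-g^\natural$. Subtract the two residuals and use (12) once more to obtain

$$\|g^\natural*\delta+h^{(k)}*\gamma'\|+\mu_k\|\gamma'\|\preceq\lambda^6(\epsilon_k+\|\delta\|). \tag{13}$$

Since $\delta\perp h^{(0)}$, we also have

$$|\langle u,\delta\rangle|\le\|h^\natural-h^{(0)}\|\,\|\delta\|\le\sqrt\eta\,\|\delta\|.$$

Apply Lemma 7 with $\mu=\mu_k$, with $u'=h^{(k)}/\alpha_1$, and with signal perturbation $\alpha_1\gamma'/\alpha_2$. This is allowed because $\|u'-u\|\le\epsilon_k=\sqrt{\mu_k}$. Together with (13), it gives

$$\lambda^2\|\delta\|\preceq\lambda^6(\epsilon_k+\|\delta\|).$$

Hence $\|\delta\|\le\epsilon_k/2$. ∎

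When $e=0$, Lemma 9 gives $\|h^{(k)}-h^\natural\|\le\epsilon_k$ for all $k$. Lemma 8 then gives $\|g^{(k)}-g^\natural\|\preceq2^{-k/3}\eta^{1/6}$. Since $\|h^\natural\|\ge1$ and $\|g^\natural\|\succeq1$, this proves (3) and Theorem 2. ∎

## C Proofs of Theorem 3 and Corollary 4

**Theorem 3.** There are fewer than $2M$ samples, so $\|e'\|\le2\sigma/\sqrt{s_h}$. If $2^{-k}\ge\sigma/(\eta\sqrt{s_h})$, then $\|e'\|\le2\sqrt\eta\,\epsilon_k$, and the same holds for all smaller $k$. The induction in Appendix B therefore applies up to this $k$. At the last such $k$, we have $2^{-k}<2\sigma/(\eta\sqrt{s_h})$. ∎

**Corollary 4.** In both cases, $g=\mathbf Cx$ satisfies Assumption 2. Moreover, $\mathbf C/\sqrt M$ has restricted isometry constant at most $1/2$ at order $2s_x$. In case 2, this holds because $\operatorname{diag}(\xi)$ is unitary. In case 1, it holds with probability $1-2\mathrm e^{-cM}$ by [7, Theorem 9.2], whose net argument applies equally to complex Gaussian matrices.

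Under this condition, $\ell_1$ minimization has error $O(\epsilon/\sqrt M)$ whenever an $s_x$-sparse target is feasible at tolerance $\epsilon$ [7, Theorem 6.12]. For $k\ge3$, (3) gives $\|g^{(k)}\|/\|g^\natural\|\in[1/2,3/2]$. Hence $x/(\alpha\sqrt{s_hM})$ is feasible, and the tolerance is $O(2^{-k/3}\|g^\natural\|)$. The norm of this target is comparable to $\|g^\natural\|/\sqrt M$, which proves the claim. ∎

## D Supporting Lemmas

### D.1 Basics

**Lemma 10.** *Let $X_i$ be independent centered complex variables with sub-Gaussian norms $\preceq1$. For a fixed vector $c$ and a fixed matrix $Q$, each of the following holds with probability at least $1-\exp(-\Lambda^2)$.*

- **(T1)** $|\sum_ic_iX_i|\preceq\|c\|$.
- **(T2)** *If $|X_i|\le\Lambda$ and $\mathbb P(X_i\ne0)\le p$, then* $|\sum_ic_iX_i|\preceq\sqrt p\,\|c\|+\max_i|c_i|$.
- **(T3)** $|X^{\mathsf H}QX-\mathbb EX^{\mathsf H}QX|\preceq\|Q\|_F$.

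*More generally, for $r>0$,*

$$\mathbb P\big(|X^{\mathsf H}QX-\mathbb EX^{\mathsf H}QX|>r\big)\le2\exp\Big(-\Lambda^{-C}\min\Big\{\frac{r^2}{\|Q\|_F^2},\frac r{\|Q\|}\Big\}\Big). \tag{14}$$

These are the Hoeffding, Bernstein and Hanson–Wright inequalities [21, 17]. The complex case of (14) follows from the real one. The diagonal part is a sum of independent subexponential variables. The off-diagonal part is four times the average of its blocks $I\times I^c$ over all index sets $I$. Each block splits into real bilinear forms in independent variables, and their moment bounds survive averaging.

**Lemma 11.** *With high probability, the following hold for all intervals $I\subset[0,M)$ and all $d\ne0$.*

- **(R1)** $\|\widehat{g_I}\|_\infty\preceq\sqrt{|I|}$, *and* $\|g\|^2\succeq M$.
- **(R2)** $|S\cap I|\preceq p|I|+1$, *and* $\|\widehat{h_I}\|_\infty\preceq\sqrt{p|I|+1}$.
- **(R3)** $|S\cap I\cap(S+d)|\preceq p^2|I|+1$.
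- **(R4)** $|S\cap I|\ge p|I|/2$ *whenever $I\subset[0,K)$ and $p|I|\ge1/\eta$.*

*Proof.* The counts in (R2) and (R4) follow from Chernoff bounds. For (R3), split the indicators of the events $\{i\in S,\ i-d\in S\}$ by the parity of $\lfloor i/|d|\rfloor$. Within each class they are independent, and all but at most two have mean at most $p^2$. Chernoff's bound applies again.

By Bernstein's derivative inequality, a trigonometric polynomial of degree below $M$ is bounded by twice its maximum on $100M$ equally spaced points. Apply (T1) at these points, conditionally on $S$ in the case of $h$. The lower bound on $\|g\|^2$ follows from (T3). ∎

### D.2 Concentration Inequalities

**Lemma 12** (no concentration in frequency). *With probability $1-O(1/\Lambda)$, for all $\delta,\delta'\in\mathbb C^S$ and all bounded measurable $m$,*

$$\int|m|\,|\hat\delta|\,|\hat\delta'|\preceq\big(\|m\|_1+p\|m\|_\infty\big)\|\delta\|\,\|\delta'\| .$$

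*Proof.* By Cauchy–Schwarz and the layer-cake formula, it suffices to treat $\delta=\delta'$ and $m=1_E$. The claim is immediate for a vector supported at $0$. We may therefore replace $S$ by a Bernoulli($p$) subset $S'$ of $[0,K)$ that contains $S\setminus\{0\}$.

Such a set consists of the values of a Poisson number of independent uniform draws from $[0,K)$, with mean $-K\log(1-p)\le2s_h$. With high probability, it is contained in the first $n=\lceil4s_h\rceil$ draws $l_1,\dots,l_n$.

We use the restricted isometry theorem for sampled Fourier matrices [7, Theorem 12.31]. If $n\ge Cr\log^4K$, then with probability at least $1-K^{-\log^3K}$, any $r$ columns of the $n\times K$ matrix $(\mathrm e^{2\pi\mathrm il_\nu j/K})_{\nu,j}$ have squared operator norm at most $2n$. We can take $r\succeq s_h$.

Split any $J\subset[0,K)$ into at most $1+|J|/r$ sets of size at most $r$. Modulation preserves $\mathbb C^{S'}$, so for every $\theta$,

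$$\frac1K\sum_{j\in J}\Big|\hat\delta\Big(\theta+\frac{2\pi j}K\Big)\Big|^2\le\frac{2n}K\Big(1+\frac{|J|}r\Big)\|\delta\|^2\preceq\Big(p+\frac{|J|}K\Big)\|\delta\|^2 .$$

Take $J=\{j:\theta+2\pi j/K\in E\}$ and average over $\theta$. ∎

**Lemma 13** (small values). *With probability $1-O(1/\Lambda)$, the average of $|\hat u|^{-2+1/\Lambda}$ is $\preceq1$, both over the circle and over the $2M$ points $\pi j/M$.*

*Proof.* Condition on $S$, which has at least $8$ elements with high probability. For fixed $\theta$, the planar characteristic function of $\hat h(\theta)$ at radius $r$ is $\prod_{l\in S}J_0(\rho_lr)$, where $J_0$ is the Bessel function.

For an absolute constant $c>0$, we have $|J_0(r)|\le(1+cr^2)^{-1/4}$. This follows from the expansion at $0$, the strict bound $|J_0(r)|<1$ for $r>0$, and the decay $O(r^{-1/2})$. Since $\rho_l\ge1$, the density of $\hat h(\theta)$ is at most

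$$\frac1{2\pi}\int_0^\infty(1+cr^2)^{-|S|/4}\,r\,dr=O(1/|S|).$$

The norm $\|h\|$ is determined by $S$, and $\|h\|^2\le\Lambda^2|S|$. Hence $\mathbb P(|\hat u(\theta)|\le t\mid S)\preceq t^2$ for all $t>0$. Integrating this bound gives $\mathbb E[|\hat u(\theta)|^{-2+1/\Lambda}\mid S]\preceq1$. Fubini's theorem and Markov's inequality finish the proof. ∎

**Lemma 14** (short lags). *With high probability, every $\delta\in\mathbb C^S$ satisfies*

$$\sum_{0<|k|\le\lambda M}|(u\star\delta)_k|^2\preceq\lambda\|\delta\|^2 .$$

*Proof.* The map in question is $\sum_{j\in S}\bar u_jB_j$, where $(B_j\delta)_k=\delta_{j+k}$ for $0<|k|\le\lambda M$. Condition on a set $S$ that satisfies the counting bounds of Lemma 11. Then $|u_j|^2\preceq1/s_h$.

The matrices $\sum_j|u_j|^2B_j^{\mathsf H}B_j$ and $\sum_j|u_j|^2B_jB_j^{\mathsf H}$ are diagonal. By (R2) and (R3), their norms are

$$\preceq\frac{p\lambda M+1}{s_h}\qquad\text{and}\qquad\preceq\frac{p^2M+1}{s_h},$$

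respectively. Since $pM/s_h\le\Lambda$, the larger norm $v$ satisfies $v\preceq\lambda$.

The phases are symmetric, so we may multiply the summands by independent random signs. The bound for rectangular matrix Rademacher series [20, Theorem 1.5] states that such a $d_1\times d_2$ sum has norm at least $t$ with probability at most $(d_1+d_2)\exp(-t^2/2v)$. Here $d_1+d_2\le3M$. Taking $t=2\Lambda\sqrt v$ proves the lemma. ∎
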